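\documentclass[onecolumn,pra]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\ns}{N_{\rm S}}
\newcommand{\CE}{C_{\rm E}}
\newcommand{\CG}{C_{\rm G}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\sS}{\mathsf{S}}
\newcommand{\sI}{\mathsf{I}}
\newcommand{\sQ}{\mathsf{Q}}
\newcommand{\sB}{\mathsf{B}}
\newcommand{\sF}{\mathsf{F}}
\newcommand{\tr}{\operatorname{Tr}}

\begin{document}

\title{A factor-of-two limit on Gaussian receivers for entanglement-assisted\\ communications with weak sources in bright noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Pre-shared entanglement multiplies the capacity of a very noisy bosonic channel by about $\ln(1/\ns)$, where $\ns\ll1$ is the transmitted photon number per mode. The receivers proposed to reach this scaling contain non-Gaussian elements. We prove that with weak sources such elements are necessary, and we determine how many modes they must act on. Let the parties share any number of two-mode squeezed vacuum pairs of brightness at most $\ns$, and let the encoder be arbitrary. For receivers built from Gaussian optics, homodyne detection and feedforward, the gain over the Holevo capacity tends to exactly $(2+2\ns)/(1+2\ns)$ as the noise grows. On any fixed thermal-loss channel it is asymptotically at most $4$ as $\ns\to0$. If a Gaussian front end passes $L$ modes per effective signal photon to an arbitrary quantum back end, the high-noise gain is $\ln L+O(1)$, for $L$ from $1$ up to about $1/[\ns\ln(1/\ns)]$. The main tool is a sharp strong data-processing inequality for adaptive Gaussian measurements with a Gaussian reference state. For sources of unrestricted brightness we obtain the same factor of two when the encoded states are mixtures of Gaussian states. For bright sources with non-Gaussian encoders we obtain only a weaker bound.
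\end{abstract}
\maketitle

\section{Introduction}

A lossy bosonic channel with thermal noise maps an input mode to $\sqrt{\eta}\,\hat a_{\rm S}+\sqrt{1-\eta}\,\hat a_{\rm E}$, where $\eta\in(0,1]$ and the environment is thermal with mean photon number $N_{\rm B}$. We write $N=(1-\eta)N_{\rm B}$ for the noise at the output, and measure all rates in nats. If Alice transmits $\ns>0$ photons per mode on average, the unassisted (Holevo) capacity is~\cite{GGCH}
\begin{equation}
C=g(N+\eta\ns)-g(N),\qquad g(x)=(1+x)\ln(1+x)-x\ln x .
\end{equation}
With pre-shared entanglement the capacity rises to $\CE$, the quantum mutual information between the received mode and the idler of a two-mode squeezed vacuum (TMSV) of brightness $\ns$~\cite{BSST,HW}. Copies of this weak TMSV are all the entanglement that is needed. For $\ns\ll1\ll N$ one has $\CE/C\approx\ln(1/\ns)$~\cite{Shi20}, so the advantage is unbounded.

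What hardware does this advantage require? Continuous-variable dense coding gives no advantage in bright noise~\cite{Sohma}, and the parametric-amplifier receiver of Ref.~\cite{GuhaErkmen} gives at most a factor of two~\cite{Shi20,Cox}. Guha, Zhuang and Bash~\cite{GZB} and Cox \emph{et al.}~\cite{Cox} reached the logarithmic scaling with sum-frequency generation and photon counting. Shi, Zhang and Zhuang~\cite{C2D} replaced the nonlinear front end by heterodyne detection and feedforward, but kept the photon counters. The fully Gaussian hetero-homodyne receiver of Reichert \emph{et al.}~\cite{HH} again gains a factor of two in signal-to-noise ratio. Cox \emph{et al.} asked for a classification of receiver performance by the optical elements used. The first case of such a classification is whether some more elaborate arrangement of beamsplitters, squeezers, homodyne detectors and feedforward can pass the factor of two.

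The Gaussian-receiver theorem of Takeoka and Guha~\cite{TG} does not answer this. It treats coherent-state code words without entanglement, for which they find feedforward unnecessary. With entanglement, feedforward does raise the rate, as we show below. Moreover, Alice may encode with non-Gaussian operations on many modes at once, so Bob's state need not have a nonnegative Wigner function.

In this paper we answer the question for weak sources and arbitrary encoders. Suppose that the parties share any number of TMSV pairs of brightness at most $\ns$. We prove that the capacity $\CG$ with adaptive Gaussian receivers obeys
\begin{equation}
\lim_{N\to\infty}\frac{\CG}{C}=\frac{2+2\ns}{1+2\ns}<2 .
\label{eq:two}
\end{equation}
We then let a Gaussian front end hand some modes to an unrestricted quantum back end. The natural unit for counting them is
\begin{equation}
\Delta=\frac{\eta\ns(1+\ns)}{1+N+\eta\ns},
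\label{eq:Delta}
\end{equation}
the mean number of coherent photons that heterodyning one received mode leaves in its idler. We call these effective signal photons. With $L\Delta$ back-end modes per channel use and $1\le L\le1/g(\ns)$, the high-noise gain over $C$ is $\ln L+O(1)$. For these sources, then, the size of the non-Gaussian stage grows exponentially with the gain.

Both upper bounds rest on one inequality. Let $\sigma$ be a Gaussian state whose normal modes hold at most $\nu$ thermal photons each, and let $\rho$ be any state. The outcome distributions of any adaptive Gaussian measurement satisfy
\begin{equation}
D(P_\rho\|P_\sigma)\le s(\nu)\,D(\rho\|\sigma),\qquad
s(\nu)=\frac{1}{(\nu+\frac12)\ln(1+1/\nu)},
\label{eq:sdpi}
\end{equation}
where $D$ is the relative entropy. The constant is optimal and does not depend on the number of modes or rounds. For small $\nu$ it is about $2/\ln(1/\nu)$, which removes the logarithm from $\CE$ and leaves the factor of two.

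Gaps between Gaussian and general measurements have been studied as data hiding~\cite{SW,Turner}. Equation~\eqref{eq:sdpi} gives a gap that is uniform over all $\rho$. It has the form of an entropic Brascamp--Lieb inequality; see Ref.~\cite{BSW} for quantum inequalities of this kind with fixed channels and measurements. Our proof uses F\"ollmer's formula for relative entropy~\cite{Follmer}, which Lehec~\cite{Lehec} applied to classical Gaussian inequalities. We also strengthen a bound of Holevo and Kuznetsova~\cite{HK} on heterodyne detection. The receivers that attain our bounds are those of Refs.~\cite{HH,C2D}; the new content is the converse.

Section~\ref{sec:review} reviews Gaussian states and defines the receivers. Section~\ref{sec:results} states the capacity bounds. We prove Eq.~\eqref{eq:sdpi} in Section~\ref{sec:sdpi} and the converse in Section~\ref{sec:converse}, and evaluate the matching transceivers in Section~\ref{sec:designs}. Section~\ref{sec:bright} treats two settings in which the brightness restriction can be dropped.

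\section{Gaussian states and Gaussian receivers}\label{sec:review}

\subsection{Relative entropy to a Gaussian state}

We use two standard facts~\cite{HolevoBook}. Suppose that a measurement has outcome distributions $p,q$ on the states $\rho,\sigma$, and leaves conditional states $\rho_y,\sigma_y$. Data processing gives
\begin{equation}
D(p\|q)+\E_p\,D(\rho_y\|\sigma_y)\le D(\rho\|\sigma).
\label{eq:dpi}
\end{equation}
For an ensemble $\{\rho_m\}$ on a system $\sB$ with average state $\bar\rho$,
\begin{equation}
\E_m\,D(\rho_m\|\sigma)=I(m;\sB)+D(\bar\rho\|\sigma).
\label{eq:donald}
\end{equation}

Covariance matrices are normalized so that vacuum quadratures have variance $1/2$, and $\Omega$ is the symplectic form. Every Gaussian state $\sigma$ is a product of centered thermal states in suitable normal modes $\hat a_i$, with mean photon numbers $\nu_i\ge0$~\cite{Weedbrook}. We call $\sigma$ \emph{$\nu$-cold} if it is Gaussian and all $\nu_i\le\nu$. The idlers of TMSV pairs of brightness at most $\nu$ are an example. Put
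\begin{equation}
\beta(x)=g'(x)=\ln(1+1/x).
\end{equation}
Since $1/s(\nu)=(\beta/2)\coth(\beta/2)$ with $\beta=\beta(\nu)$, the function $s$ is increasing and takes values in $(0,1)$.

Let $\sigma$ be $\nu$-cold with covariance matrix $\Gamma$, and let $D(\rho\|\sigma)<\infty$. Then $\rho$ is vacuum on the normal modes with $\nu_i=0$, and it has finite energy by the Gibbs variational principle. Let $\mu$ be the mean vector of $\rho$ minus that of $\sigma$, and let $\alpha_i=\tr\rho\hat a_i$. Write $\hat\sigma$ for $\sigma$ displaced by $\mu$, so that $\hat\sigma$ has the same mean as $\rho$. On its support, $-\ln\sigma$ equals $\sum_i\beta(\nu_i)\hat a_i^\dagger\hat a_i+\sum_i\ln(1+\nu_i)$. Hence
\begin{equation}
D(\rho\|\sigma)=D(\rho\|\hat\sigma)+G_\Gamma(\mu),\qquad
G_\Gamma(\mu)=\sum_{i:\,\nu_i>0}\beta(\nu_i)|\alpha_i|^2 .
\label{eq:recenter}
\end{equation}
The classical relative entropy between the Wigner functions of $\hat\sigma$ and $\sigma$ is
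\begin{equation}
W_\Gamma(\mu)=\tfrac12\mu^{T}\Gamma^{-1}\mu=\sum_i\frac{|\alpha_i|^2}{\nu_i+\frac12}\le s(\nu)\,G_\Gamma(\mu).
\label{eq:WG}
\end{equation}

\subsection{Gaussian front ends}

A \emph{Gaussian front end} appends finitely many vacuum modes to its input and then runs finitely many rounds. In each round it applies a Gaussian unitary to all remaining modes and measures one mode by homodyne detection. The unitary may be any measurable function of the earlier outcomes. The output is the record $Y$ of all outcomes, together with a system $\sQ$ of $T$ unmeasured modes. A front end with $T=0$ is a \emph{Gaussian receiver}.

There is no limit on the number of ancillas or rounds, or on the squeezing. Heterodyne detection, weak measurements, amplifiers and Gaussian ancilla states are all included. Discarding a mode is also covered, since Bob can measure it and ignore the outcome.

\begin{lemma}\label{lem:cold}
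If the input of a Gaussian front end is $\nu$-cold, then so is the conditional state after every round.
\end{lemma}

\begin{proof}
A Gaussian state is $\nu$-cold if and only if $\Gamma\le(2\nu+1)\Gamma_0$ for the covariance matrix $\Gamma_0$ of some pure Gaussian state. For the forward direction, take the vacuum of the normal modes. For the converse, transform $\Gamma_0$ symplectically to half the identity. Then $\|\Gamma\|\le\nu+\frac12$, and the numbers $\nu_i+\frac12$ are the moduli of the eigenvalues of $\Omega\Gamma$.

This condition is preserved by Gaussian unitaries and by appending vacuum. After a quadrature $\hat x$ is measured, a quadrature $\hat w$ of the other modes has conditional variance $\min_c{\rm Var}(\hat w-c\hat x)$. The map from $\Gamma$ to the conditional covariance matrix is therefore monotone and homogeneous of degree one. It sends pure states to pure states, so it preserves the condition too.
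\end{proof}

\section{Entanglement-assisted communications with a Gaussian front end}\label{sec:results}

\subsection{Structure of the transmitter and receiver}

A code of length $n$ and rate $R$ carries a uniformly random message $m$ with $e^{nR}$ values. Before transmission Alice and Bob share a state. Bob's part $\sI$ consists of any finite number of modes and has marginal $\rho_\sI$. Alice applies an arbitrary $m$-dependent quantum channel to her part and obtains $n$ signal modes $\sS$. Their total photon number, averaged over $m$, is at most $n\ns$. The encoded states $\rho^{m}_{\sS\sI}$ all have the same marginal $\rho_\sI$.

Bob feeds the $n$ received modes and $\sI$ to a Gaussian front end with $T\le tn$ output modes. A back end then makes an arbitrary joint measurement on $\sQ$, chosen according to $Y$, and guesses $m$. All non-Gaussian processing takes place in the back end, so $t$ counts the modes per channel use that are still unmeasured when such processing begins.

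Let $\CG(\nu,t)$ be the supremum of the rates achievable with vanishing average error when $\rho_\sI$ is $\nu$-cold. Equation~\eqref{eq:two} concerns $\CG(\ns,0)$. Our lower bounds use only TMSV pairs, so the results are the same if the shared state is required to consist of such pairs.

\subsection{Capacity bounds}

The converse holds at finite block length, and it allows Bob's share to deviate from a Gaussian state. We read $t\,g(K/t)$ as $0$ when $t=0$.

\begin{theorem}\label{thm:upper}
Let $\nu\ge\ns$. Consider a code as above with average error probability $\epsilon$, and suppose that $D(\rho_\sI\|\sigma)\le n\delta<\infty$ for some $\nu$-cold state $\sigma$. Then
\begin{equation}
(1-\epsilon)R\le\frac{K}{\nu+\frac12}+t\,g\!\left(\frac Kt\right)+\frac{\ln2}{n},
\qquad K=\frac{C_*+\delta}{\beta(\nu)} .
\label{eq:upper}
\end{equation}
For every $\eta$ and $N$ one may take
\begin{equation}
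C_*=2\,g\!\left(\frac{\eta\ns}{1+N}\right).
\label{eq:Cgeneral}
\end{equation}
If $N>\eta$, one may instead take
\begin{equation}
C_*=g(\ns)-g(\ns-\Delta_*),\qquad \Delta_*=\frac{\eta\ns(1+\ns)}{N+\eta\ns}.
\label{eq:Cnoisy}
\end{equation}
\end{theorem}

The condition $N>\eta$ makes the channel entanglement breaking, and holds throughout the bright-noise regime of Ref.~\cite{Cox}.

\begin{theorem}\label{thm:lower}
Let $R_0=\Delta/(\ns+\frac12)$. Binary phase modulation of one TMSV pair of brightness $\ns$ per channel use gives
\begin{align}
\CG(\ns,0)&\ge R_0-4R_0^2,\label{eq:lower0}\\
\CG(\ns,t)&\ge\Delta\left(\ln\frac t\Delta-\frac32\right)-t\,g(\ns)\qquad(0<t\le1).\label{eq:lowert}
\end{align}
\end{theorem}

\subsection{Capacity scaling analysis}

\begin{corollary}\label{cor:limits}
In (i)--(iii), fix $\eta\in(0,1)$ and $\ns$ and let $N\to\infty$.
\begin{enumerate}
\item[(i)] $\CG(\ns,0)/C\to(2+2\ns)/(1+2\ns)$.
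\item[(ii)] For fixed $0<L\le1/g(\ns)$, every limit point of $\CG(\ns,L\Delta)/[(1+\ns)C]$ lies between $\ln L-\frac52$ and $\ln(1+L)+3$. The upper bound holds for all $L>0$.
\item[(iii)] For fixed $\nu\ge\ns$, $\limsup\CG(\nu,0)/\CE\le s(\nu)<1$.
\item[(iv)] Now fix the channel and let $\ns\to0$. For $0<a\le1$, $\limsup\CG(\ns^{a},0)/C\le4/a$. If $N>\eta$, every limit point of $\CG(\ns,0)/\ns$ lies between $2\eta/(1+N)$ and $2\eta/N$.
\end{enumerate}
\end{corollary}

\begin{proof}
We use Theorem~\ref{thm:upper} with $\delta=0$. For the choice~\eqref{eq:Cnoisy}, concavity of $g$ gives
\begin{equation}
\eta\ns\beta(N+\eta\ns)\le C\le\eta\ns\beta(N),\qquad
\Delta_*\beta(\ns)\le C_*\le\Delta_*\beta(\ns-\Delta_*).
\end{equation}
Also $1/(1+x)\le\beta(x)\le1/x$. As $N\to\infty$, the four quantities $(1+\ns)C$, $\Delta$, $\Delta_*$ and $C_*/\beta(\ns)$ are therefore all asymptotic to $\eta\ns(1+\ns)/N$. Parts (i) and (ii) follow from the two theorems and the inequality $L\,g(1/L)\le1+\ln(1+L)$.

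For (iii), heterodyne the received half of a TMSV. This lowers the idler's thermal photon number from $\ns$ to $\ns-\Delta$ (Section~\ref{sec:designs}). Data processing then gives $\CE\ge g(\ns)-g(\ns-\Delta)\ge\Delta\beta(\ns)$, while $\CG(\nu,0)\le s(\nu)C_*$.

For (iv), the choice~\eqref{eq:Cgeneral} with $\nu=\ns^a$ gives $K\sim2\eta\ns/[a(1+N)]$, and $C\ge\eta\ns/(1+N+\eta\ns)$. If $N>\eta$, then $\Delta_*/\ns\to\eta/N<1$, so the choice~\eqref{eq:Cnoisy} with $\nu=\ns$ gives $K\sim\eta\ns/N$. The lower bound is Eq.~\eqref{eq:lower0}.
\end{proof}

The bounds are already close at the microwave operating point of Ref.~\cite{Cox}, where $\eta=10^{-3}$, $N_{\rm B}=100$ and $\ns=10^{-3}$. There $\CE/C\approx7$, whereas the two theorems give $1.98<\CG(\ns,0)/C<2.01$.

\section{Information revealed by an adaptive Gaussian measurement}\label{sec:sdpi}

\begin{theorem}\label{thm:sdpi}
Let $\nu>0$, let $\sigma$ be $\nu$-cold, and let $\rho$ be any state of the same modes. For every Gaussian front end, the distributions $P_\rho$ and $P_\sigma$ of the record satisfy
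\begin{equation}
D(P_\rho\|P_\sigma)\le s(\nu)\,D(\rho\|\sigma).
\end{equation}
The constant $s(\nu)$ cannot be lowered.
\end{theorem}

Equality holds when $\sigma$ is thermal with mean photon number $\nu$, $\rho$ is $\sigma$ displaced by a real amplitude $\alpha$, and the displaced quadrature is measured. The two relative entropies are then $\alpha^2/(\nu+\frac12)$ and $\beta(\nu)\alpha^2$.

To prove the inequality, assume that $D(\rho\|\sigma)<\infty$ and write $s=s(\nu)$. We follow the quantity
\begin{equation}
\Psi(\rho,\sigma)=W_\Gamma(\mu)+s\,D(\rho\|\hat\sigma)
\end{equation}
through the receiver. Its first term is the information already present in the mean field. Its second term pays for mean field that later measurements may create. It is unchanged by Gaussian unitaries and by appending vacuum, and Eqs.~\eqref{eq:recenter} and~\eqref{eq:WG} give
\begin{equation}
0\le\Psi(\rho,\sigma)\le s\,D(\rho\|\sigma).
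\label{eq:Psibound}
\end{equation}

\subsection{A single detection}\label{sec:step}

Measure one mode by homodyne or heterodyne detection. Let $p$, $q$ and $\hat q$ be the distributions of the outcome $y$ under $\rho$, $\sigma$ and $\hat\sigma$. Thus $\hat q$ is the Gaussian $q$ shifted to have the mean of $p$. Define the \emph{mean-field information} of the detection by
\begin{equation}
d=D(\hat q\|q).
\end{equation}

The conditional states $\sigma_y$ and $\hat\sigma_y$, obtained from $\sigma$ and $\hat\sigma$, are Gaussian with a common covariance matrix $\Gamma'$ that does not depend on $y$. They are $\nu$-cold by Lemma~\ref{lem:cold}. Their means are affine in $y$, and the mean of $\hat\sigma_y$ exceeds that of $\sigma_y$ by a constant vector $\mu'$. Let $\xi_y$ be the mean of $\rho_y$ minus the mean of $\hat\sigma_y$. Then
\begin{align}
\E_p\,\xi_y&=0,\label{eq:a}\\
\E_p\,D(\rho_y\|\hat\sigma_y)&\le D(\rho\|\hat\sigma),\label{eq:b}\\
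d+W_{\Gamma'}(\mu')&\le W_\Gamma(\mu).\label{eq:c}
\end{align}
Equation~\eqref{eq:a} holds because an affine function of $y$ has the same average under $p$ and $\hat q$, and the unmeasured modes have the same mean in $\rho$ and $\hat\sigma$. Equation~\eqref{eq:b} is data processing. Equation~\eqref{eq:c} is classical data processing and the chain rule, applied to the Wigner functions of $\hat\sigma$ and $\sigma$.

Displacing either $\sigma_y$ or $\hat\sigma_y$ to the mean of $\rho_y$ gives the same state. Applying Eq.~\eqref{eq:recenter} to the pair $(\rho_y,\hat\sigma_y)$ therefore yields
\begin{equation}
\Psi(\rho_y,\sigma_y)=W_{\Gamma'}(\mu'+\xi_y)+s\,D(\rho_y\|\hat\sigma_y)-s\,G_{\Gamma'}(\xi_y).
\end{equation}
Every term has a finite average, by Eqs.~\eqref{eq:recenter}, \eqref{eq:WG} and~\eqref{eq:b}. By Eq.~\eqref{eq:a}, the first term averages to $W_{\Gamma'}(\mu')+\E_pW_{\Gamma'}(\xi_y)$. By Eq.~\eqref{eq:WG}, $W_{\Gamma'}(\xi_y)\le s\,G_{\Gamma'}(\xi_y)$. Together with Eqs.~\eqref{eq:b} and~\eqref{eq:c}, this gives
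\begin{equation}
d+\E_p\,\Psi(\rho_y,\sigma_y)\le\Psi(\rho,\sigma).
\label{eq:step}
\end{equation}

\subsection{From one detection to the whole receiver}

Equation~\eqref{eq:step} controls only $d$, which can be much smaller than $D(p\|q)$. The difference disappears when the detection is carried out in many weak slices. The following lemma is proved in Appendix~\ref{app:slice}.

\begin{lemma}\label{lem:slice}
Let one mode be measured by homodyne or heterodyne detection, with outcome $X$. Suppose that the law $q$ of $X$ under the Gaussian state $\sigma$ has covariance proportional to the identity, and that its law $p$ under $\rho$ has $D(p\|q)<\infty$. For each $J$, one can split the mode into $J$ parts, using beamsplitters with vacuum inputs, and measure the parts in turn in the same way, so that:
\begin{enumerate}
\item[(a)] the $J$ outcomes are equivalent to $X$ together with independent vacuum noise, and they leave the other modes in the same conditional state as $X$ does;
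\item[(b)] if $d_j$ is the mean-field information of the $j$th detection, computed from the states conditioned on the earlier outcomes, then $\liminf_{J\to\infty}\sum_{j=1}^J\E_\rho\, d_j\ge D(p\|q)$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:sdpi}]
Consider one round of the front end. Its outcome is one-dimensional and $D(p\|q)\le D(\rho\|\sigma)<\infty$, so Lemma~\ref{lem:slice} applies. Use Eq.~\eqref{eq:step} on each of the $J$ slices, add the results, and let $J\to\infty$. We obtain
\begin{equation}
D(p\|q)+\E_p\,\Psi(\rho_x,\sigma_x)\le\Psi(\rho,\sigma).
\end{equation}
For almost every $x$, the state $\sigma_x$ is $\nu$-cold and $D(\rho_x\|\sigma_x)<\infty$. The same inequality therefore holds in the next round, whichever Gaussian unitary is selected by $x$. Summing over the rounds with the classical chain rule, and using $\Psi\ge0$ at the end, gives $D(P_\rho\|P_\sigma)\le\Psi(\rho,\sigma)$. Equation~\eqref{eq:Psibound} completes the proof.
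\end{proof}

\section{Performance limit of a Gaussian front end}\label{sec:converse}

\subsection{Information passed to the back end}

\begin{lemma}\label{lem:back}
Let $\sigma$ be $\nu$-cold, and let $\{\rho_m\}$ be an ensemble with $\mathcal D=\E_mD(\rho_m\|\sigma)<\infty$. For every Gaussian front end with $T$ output modes and every $\theta>0$,
\begin{equation}
I(m;Y\sQ)\le\left[s(\nu)+\frac{\theta}{\beta(\nu)}\right]\mathcal D-T\ln(1-e^{-\theta}).
\end{equation}
\end{lemma}

\begin{proof}
Write $\beta=\beta(\nu)$. Since $I(m;Y\sQ)\le\mathcal D$, we may assume that $\theta\le\beta$. Equation~\eqref{eq:donald} and Theorem~\ref{thm:sdpi} give $I(m;Y)\le s(\nu)\mathcal D$.

Given the record $y$, the state $\sigma_y$ of $\sQ$ is $\nu$-cold. Let $\hat n_y$ be the total photon number in its normal modes, and put $\omega_y=(1-e^{-\theta})^Te^{-\theta\hat n_y}$. Any state $\pi$ with $D(\pi\|\sigma_y)<\infty$ satisfies $D(\pi\|\sigma_y)\ge\beta\tr\pi\hat n_y-S(\pi)$, where $S$ is the von Neumann entropy. Since $S(\pi)\ge(\theta/\beta)S(\pi)$,
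\begin{equation}
D(\pi\|\omega_y)=\theta\tr\pi\hat n_y-S(\pi)-T\ln(1-e^{-\theta})
\le\frac\theta\beta D(\pi\|\sigma_y)-T\ln(1-e^{-\theta}).
\end{equation}
Take $\pi=\rho_{\sQ|m,y}$ and average over $m$ and $y$. By Eq.~\eqref{eq:donald}, the left side averages to at least $I(m;\sQ|Y)$. By Eq.~\eqref{eq:dpi}, $D(\pi\|\sigma_y)$ averages to at most $\mathcal D$. Adding $I(m;Y)$ proves the lemma.
\end{proof}

\subsection{Information in the channel output}

When $N>\eta$, put $\kappa=\eta/N<1$. The channel can then be realized in three steps: attenuate with transmissivity $\kappa$, heterodyne to obtain $z\in\mathbb C$, and prepare the coherent state $|\sqrt N z\rangle$. Indeed, on a coherent input $|\alpha\rangle$ the amplitude $\sqrt Nz$ is complex Gaussian with mean $\sqrt\eta\,\alpha$ and variance $N$. Let $Z\in\mathbb C^n$ collect the outcomes of $n$ channel uses.

Alice can put information into the distribution of $Z$, or into the correlation between $Z$ and Bob's idlers. The next bound shows that the two draw on a common budget.

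\begin{proposition}\label{prop:het}
Let $N>\eta$, and let $\rho_{\sS\sI}$ have mean photon number $E<\infty$ on its $n$ signal modes. Let $p$ be the law of $Z$, and let $q$ be its law for independent thermal inputs of mean photon number $\ns$. With $C_*$ as in Eq.~\eqref{eq:Cnoisy},
\begin{equation}
I(Z;\sI)+\frac{D(p\|q)}{s(\ns)}\le nC_*+\lambda\,(E-n\ns),
\end{equation}
where $\lambda>0$ depends only on $\kappa$ and $\ns$.
\end{proposition}

Without the term $D(p\|q)$, this is the converse for the entanglement-assisted capacity of noisy heterodyne detection, due to Holevo and Kuznetsova~\cite{HK}. The extra term is what makes the constant in Eq.~\eqref{eq:two} exact. The proof is in Appendix~\ref{app:het}.

\subsection{Proof of Theorem~\ref{thm:upper}}

We show, for both choices of $C_*$ and every $\theta>0$, that
\begin{equation}
I(m;Y\sQ)\le\left[s(\nu)+\frac{\theta}{\beta(\nu)}\right]n(C_*+\delta)-nt\ln(1-e^{-\theta}).
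\label{eq:goal}
\end{equation}
The right side equals $n[K/(\nu+\frac12)+\theta K-t\ln(1-e^{-\theta})]$, and the infimum over $\theta$ of $\theta K-t\ln(1-e^{-\theta})$ is $t\,g(K/t)$. The Holevo bound and Fano's inequality give $(1-\epsilon)nR\le I(m;Y\sQ)+\ln2$. Equation~\eqref{eq:goal} therefore implies the theorem.

\emph{The case $N>\eta$.} Reveal $Z$ to Bob. Given $Z=z$, the received modes are in a known coherent state. His front end is then a Gaussian front end acting on $\sI$ alone, however it mixes the received modes with the idlers. Apply Lemma~\ref{lem:back} for each $z$ and average:
\begin{equation}
I(m;Y\sQ)\le I(m;Z)+\left[s(\nu)+\frac{\theta}{\beta(\nu)}\right]\mathcal D-nt\ln(1-e^{-\theta}),
\qquad\mathcal D=\E_{m,z}D(\rho_{\sI|m,z}\|\sigma).
\label{eq:givenZ}
\end{equation}
The marginal $\rho_\sI$ does not depend on $m$, so Eq.~\eqref{eq:donald} gives $\mathcal D\le I(Z;\sI|m)+n\delta$. It also gives $I(m;Z)\le\E_mD(p_m\|q)$, where $p_m$ is the law of $Z$ given $m$. Averaging Proposition~\ref{prop:het} over $m$ and using the photon constraint, we find
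\begin{equation}
\mathcal D+\frac{I(m;Z)}{s(\ns)}\le n(C_*+\delta).
\end{equation}
Since $s(\nu)\ge s(\ns)$, this and Eq.~\eqref{eq:givenZ} imply Eq.~\eqref{eq:goal}.

\emph{General channels.} The channel is a pure loss of transmissivity $\tau=\eta/(1+N)$ followed by a quantum-limited amplifier of gain $1+N$. Absorb the amplifier into the front end, and let $\sB$ be the $n$ attenuated modes. Let $\omega$ be the $n$-mode thermal state with $\tau\ns$ photons per mode, so that $\omega\otimes\sigma$ is $\nu$-cold. For each message, $I(\sB;\sI)\le2S(\rho_\sB)$ and $S(\rho_\sB)\le-\tr\rho_\sB\ln\omega$. Hence
\begin{equation}
D(\rho_{\sB\sI}\|\omega\otimes\sigma)=I(\sB;\sI)+D(\rho_\sB\|\omega)+D(\rho_\sI\|\sigma)
\le-2\tr\rho_\sB\ln\omega+n\delta .
\end{equation}
The average over messages is at most $n[2g(\tau\ns)+\delta]$, and Lemma~\ref{lem:back} gives Eq.~\eqref{eq:goal}. \hfill$\square$

\section{Transceiver designs that meet the bounds}\label{sec:designs}

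We now prove Theorem~\ref{thm:lower}. Alice applies a phase of $0$ or $\pi$, with equal priors, to the signal half of a TMSV. Bob heterodynes the received mode. The outcome $z$ is complex Gaussian with variance $1+N+\eta\ns$ and is independent of the phase. The idler is left in a displaced thermal state with $\ns-\Delta$ thermal photons and mean field $\pm\alpha$, where~\cite{C2D}
\begin{equation}
\alpha=\frac{\sqrt{\eta\ns(1+\ns)}}{1+N+\eta\ns}\,z^* .
\end{equation}
Thus $|\alpha|^2$ is exponentially distributed with mean $\Delta$.

\subsection{A Gaussian receiver}

Bob homodynes the idler along the direction of $\alpha$. This is the hetero-homodyne receiver, whose use for binary phase modulation was suggested in Ref.~\cite{HH}. It induces a binary-input Gaussian channel whose signal-to-noise ratio is known to Bob and is at least $\gamma=2|\alpha|^2/(\ns+\frac12)$. The mutual information at ratio $\gamma$ is~\cite{GSV}
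\begin{equation}
\gamma-\E\ln\cosh(\gamma+\sqrt\gamma\,U)\ge\frac\gamma2-\frac{\gamma^2}2 ,
\end{equation}
where $U$ is standard normal and we used $\ln\cosh x\le x^2/2$. Since $\E\gamma=2R_0$ and $\E\gamma^2=8R_0^2$, Shannon's coding theorem gives Eq.~\eqref{eq:lower0}.

\subsection{A Gaussian front end with a quantum back end}

Let $M=\lceil1/t\rceil$, so that $M+1\le3/t$. Alice repeats each phase on $M$ pairs. As in Ref.~\cite{C2D}, Bob uses the $M$ heterodyne outcomes to set an interferometer that collects the idlers' mean fields into one mode. Only this mode goes to the back end. Its squared amplitude $u$ has $\E u=M\Delta$ and $\E u^2=M(M+1)\Delta^2$.

An equal mixture of the coherent states $|\pm\sqrt u\rangle$ has entropy $h_2(w)$, where $h_2$ is the binary entropy and $w=(1-e^{-2u})/2$. Adding thermal noise applies a random displacement, which cannot lower the entropy. The Holevo information of one symbol is therefore at least $h_2(w)-g(\ns)$. Now $u-u^2\le w\le u$, so for $u\le1$,
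\begin{equation}
h_2(w)\ge w\ln\frac1w\ge(u-u^2)\ln\frac1u\ge u\ln\frac1u-\frac ue .
\end{equation}
The last expression is negative for $u>1$, so it bounds $h_2(w)$ for all $u$. Jensen's inequality gives $\E[u\ln(1/u)]\ge\E u\,\ln(\E u/\E u^2)$. By the classical-quantum coding theorem~\cite{HolevoBook}, a joint measurement in the back end achieves at least
\begin{equation}
\Delta\left[\ln\frac1{(M+1)\Delta}-\frac1e\right]-\frac{g(\ns)}M
\end{equation}
nats per channel use. Since $\ln3+1/e<3/2$, Eq.~\eqref{eq:lowert} follows. \hfill$\square$

\section{Bright sources and receivers without feedforward}\label{sec:bright}

Theorem~\ref{thm:upper} weakens as the source becomes brighter. Two simpler arguments give bounds that do not depend on the source brightness, at the cost of restricting the encoder or the feedforward.

\subsection{Gaussian transmitters}

The on-off and pulse-position formats of Ref.~\cite{Cox} use TMSV pairs brighter than $\ns$. Their encoded states are Gaussian, so the following result covers them.

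\begin{proposition}\label{prop:wigner}
Suppose that every encoded state $\rho^m_{\sS\sI}$ is a mixture of Gaussian states and that the receiver is Gaussian. Then every achievable rate satisfies
\begin{equation}
R\le\ln\frac{N+\frac12+\eta\ns}{N+\frac12-\eta\ns/(1+2\ns)} .
\end{equation}
As $N\to\infty$, the right side divided by $C$ tends to $(2+2\ns)/(1+2\ns)$.
\end{proposition}

\begin{proof}
All Wigner functions are nonnegative, so the receiver has the usual classical simulation~\cite{Mari}. Draw phase-space points $r$ for the received modes and $w$ for the idlers from their joint Wigner function. Apply the symplectic maps to these points and to independent vacuum points, and read off the measured coordinates. Let $\ell$ label both the message and the Gaussian component. Since $w$ is independent of $m$,
\begin{equation}
I(m;Y)\le I(m;r|w)\le h(r)-h(r|w,\ell),
\end{equation}
where $h$ is differential entropy. The photon constraint gives $h(r)\le n\ln[2\pi e(N+\frac12+\eta\ns)]$.

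Let $\Gamma$ be the covariance matrix of a component, $\Gamma_\sS$ its signal block, and $\Gamma_{\sS|\sI}$ the covariance of the signal coordinates given $w$. The normal-mode decomposition shows that $\Gamma^{-1}\le4\Omega\Gamma\Omega^T$. Taking the signal block gives $\tr\Gamma_{\sS|\sI}^{-1}\le4\tr\Gamma_\sS$. So the $2n$ eigenvalues $u$ of $\Gamma_{\sS|\sI}^{-1}$, averaged also over $\ell$, have mean at most $4\ns+2$.

Each eigenvalue contributes $\frac12\ln[2\pi e(\eta/u+N+\frac{1-\eta}2)]$ to $h(r|w,\ell)$. This is convex and decreasing in $u$. Jensen's inequality gives $h(r|w,\ell)\ge n\ln[2\pi e(N+\frac12-\eta\ns/(1+2\ns))]$, and Fano's inequality completes the proof.
\end{proof}

\subsection{Receivers without feedforward}

A Gaussian receiver has no feedforward if its unitaries do not depend on the outcomes. The receiver of continuous-variable dense coding is an example. Its failure in bright noise extends to the whole class.

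\begin{proposition}\label{prop:fixed}
Let $N>\eta$. For any shared state and any encoder, every rate achievable by Gaussian receivers without feedforward satisfies $R\le\ln(1+\eta\ns/N)$. As $N\to\infty$, the right side divided by $C$ tends to $1$.
\end{proposition}

\begin{proof}
Given $Z$, the received modes are displaced vacuum. Without feedforward, the record is a fixed linear function of $Z$ plus the record $Y_0$ that would arise with vacuum in their place. This $Y_0$ is the outcome of a fixed measurement on $\sI$, so it is independent of $m$. Hence
\begin{equation}
I(m;Y)\le I(m;Z|Y_0)\le h(Z)-h(Z|m,Y_0).
\end{equation}
The photon constraint gives $h(Z)\le n\ln[\pi e(1+\kappa\ns)]$. Given $m$ and $Y_0$, the variable $Z$ is the heterodyne outcome of an $n$-mode state. Its entropy is at least $n\ln(\pi e)$ by Lieb's bound on the Wehrl entropy~\cite{Lieb}. Fano's inequality completes the proof.
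\end{proof}

\section{Conclusion}

For TMSV sources of brightness at most $\ns\ll1$, arbitrary encoders, and noise tending to infinity, the gain over the Holevo capacity is now determined by the receiver's elements. It is $1$ for Gaussian optics without feedforward and approaches $2$ with feedforward. It is $\ln L+O(1)$ with a non-Gaussian back end on $L$ modes per effective signal photon, for $1\le L\le1/g(\ns)$. In this setting the hetero-homodyne receiver is an optimal Gaussian receiver. The conversion module of Ref.~\cite{C2D} is an optimal Gaussian front end, up to an additive constant in the gain.

Theorem~\ref{thm:upper} also applies to covert communications, where the photon budget over $n$ modes is $\ns=c/\sqrt n$. Entanglement then raises the throughput from order $\sqrt n$ to order $\sqrt n\ln n$~\cite{Covert}. With sources of brightness $\nu=\ns$ we have $nK=\Theta(\sqrt n)$, and $T\,g(nK/T)\le nK[1+\ln(1+T/nK)]$. With such sources, Gaussian receivers therefore obey the square-root law, and a back end on $n^{1/2+o(1)}$ modes gives only $o(\sqrt n\ln n)$ nats.

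Two questions remain open. At finite noise $N>\eta$, we place the low-brightness capacity per photon between $2\eta/(1+N)$ and $2\eta/N$, but do not find its exact value. Also, for Gaussian sources of fixed brightness $\nu$ and non-Gaussian encoders, we show that Gaussian receivers reach at most a fraction $s(\nu)$ of $\CE$ in the high-noise limit, but we do not rule out a logarithmic gain. Some restriction on the shared state is to be expected, because suitable non-Gaussian ancillas make Gaussian operations with feedforward universal~\cite{GKP}.

\appendix

\section{Slicing a detection}\label{app:slice}

We prove Lemma~\ref{lem:slice} using the following form of F\"ollmer's formula~\cite{Follmer,Lehec}. Let $\tilde X\in\mathbb R^k$ have a law $\tilde p$ of finite relative entropy to the standard Gaussian $\tilde q$. For $0\le r\le1$, let $B_r$ be $r\tilde X$ plus an independent standard Brownian bridge, and put
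\begin{equation}
v_r=\frac{\E[\tilde X\,|\,B_r]-B_r}{1-r}\qquad(r<1).
\end{equation}
Then $v_r$ is a martingale and
\begin{equation}
D(\tilde p\|\tilde q)=\frac12\int_0^1\E|v_r|^2\,dr .
\label{eq:follmer}
\end{equation}
If $\tilde X$ has law $\tilde q$, then $B_r$ is a standard Brownian motion.

In the lemma, $X\in\mathbb R^k$ with $k=1$ or $2$. Let $q$ have mean $x_0$ and variance $V$ per coordinate, and put $\tilde X=(X-x_0)/\sqrt V$. Let $c$ be the variance per coordinate of the same measurement on vacuum.

Mix the mode with $J-1$ vacuum modes by a real orthogonal matrix $O$ with first column $(\sqrt{w_1},\dots,\sqrt{w_J})$. Measuring all the outputs is the same as measuring all the inputs and multiplying the results by $O$. This proves (a). It also shows that the outcomes are $Y_i=\sqrt{w_i}\,X+\zeta_i$, where $\zeta$ is centered Gaussian and independent of $X$, with covariance $c(\delta_{il}-\sqrt{w_iw_l})$ in each coordinate.

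Let $f_j=w_1+\dots+w_j$ and
\begin{equation}
U_j=\frac{1}{\sqrt V}\Big(\frac1{f_j}\sum_{i\le j}\sqrt{w_i}\,Y_i-x_0\Big).
\end{equation}
For $j\le l$, the noises $U_j-\tilde X$ and $U_l-\tilde X$ have covariance $c(1-f_l)/(Vf_l)$. Put $r_l=l/J$, and choose $0<f_1<\dots<f_J=1$ so that this covariance equals $(1-r_l)/r_l$. The variables $r_j(U_j-\tilde X)$ then have the bridge covariance $r_j(1-r_l)$. We may therefore identify $r_jU_j$ with $B_{r_j}$.

The map from $(Y_j)$ to $(B_{r_j})$ is affine, triangular and invertible, so $d_j$ can be computed from the increment $B_{r_j}-B_{r_{j-1}}$. Under $\sigma$, given the past, this increment is centered Gaussian with variance $1/J$ per coordinate. Under $\rho$ its conditional mean is $v_{r_{j-1}}/J$, because given $B_r$ the earlier path is independent of $\tilde X$. Hence $d_j=|v_{r_{j-1}}|^2/(2J)$. Since $v_r$ is a martingale, $\E|v_r|^2$ is nondecreasing, and
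\begin{equation}
\sum_{j=1}^J\E_\rho\,d_j\ge\frac12\int_0^{1-1/J}\E|v_r|^2\,dr .
\end{equation}
By Eq.~\eqref{eq:follmer} the right side tends to $D(p\|q)$, which proves (b). \hfill$\square$

\section{Analysis of noisy heterodyne detection}\label{app:het}

We prove Proposition~\ref{prop:het}. Realize the attenuation by a beamsplitter that taps off a fraction $\kappa$ of each signal mode for heterodyning. Let $\sF$ be the $n$ untapped modes, let $\rho=\rho_\sS$, and let $\omega$ be the $n$-mode thermal state with $\ns$ photons per mode.

\emph{One tap.} Tap a fraction $k\in(0,1)$ from a displaced thermal state with amplitude $\alpha$ and $x>0$ thermal photons, and heterodyne it. The outcome $z$ is complex Gaussian with mean $\sqrt k\,\alpha$ and variance $1+kx$. Bayes' rule for the Gaussian $P$ function shows that the untapped mode is displaced thermal, with amplitude $A(\alpha+\sqrt k\,xz)$ and $x'$ thermal photons, where
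\begin{equation}
A=\frac{\sqrt{1-k}}{1+kx},\qquad x'=\frac{(1-k)x}{1+kx}.
\label{eq:tap}
\end{equation}
Note that $x'(1+x')=A^2x(1+x)$ and $x-x'=kx(1+x)/(1+kx)$. With $\phi(x)=x(1+x)\beta(x)$, it follows that
\begin{equation}
\beta(x)-A^2\beta(x')=\frac{k}{1+kx}\cdot\frac{\phi(x)-\phi(x')}{x-x'} .
\end{equation}
Now $\phi'(x)=(2x+1)\beta(x)-1=2/s(x)-1\ge1/s(x)$, and $s$ is increasing. So for $x\le\ns$,
\begin{equation}
\beta(x)-A^2\beta(x')\ge\frac1{s(\ns)}\cdot\frac{k}{1+kx}.
\label{eq:tapineq}
\end{equation}

\emph{Loss of relative entropy.} Let $\sigma$ be a product of displaced thermal states with photon numbers in $(0,\ns]$, and let $D(\pi\|\sigma)<\infty$. Apply one tap to one mode, and use the notation of Section~\ref{sec:step} with $\pi$ in place of $\rho$. If $\alpha$ is the difference of the mean fields of $\pi$ and $\sigma$ in that mode, then $d=k|\alpha|^2/(1+kx)$. Equations~\eqref{eq:recenter} and~\eqref{eq:a} give $\E D(\pi_y\|\sigma_y)=\E D(\pi_y\|\hat\sigma_y)+G_{\Gamma'}(\mu')$. The untouched modes contribute equally to $G_\Gamma(\mu)$ and $G_{\Gamma'}(\mu')$. Equations~\eqref{eq:b} and~\eqref{eq:tapineq} therefore yield
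\begin{equation}
D(\pi\|\sigma)-\E\,D(\pi_y\|\sigma_y)\ge G_\Gamma(\mu)-G_{\Gamma'}(\mu')
=[\beta(x)-A^2\beta(x')]\,|\alpha|^2\ge\frac{d}{s(\ns)} .
\label{eq:taploss}
\end{equation}
The state $\sigma_y$ is again a product of the stated kind.

Splitting the tapped light into $J$ parts, as in Lemma~\ref{lem:slice}, is the same operation as making $J$ successive taps. The reference outcome has isotropic covariance, so the lemma applies. Add Eq.~\eqref{eq:taploss} over the slices and let $J\to\infty$. Doing this for the $n$ modes in turn, starting from $(\rho,\omega)$, and using the classical chain rule, we get
\begin{equation}
D(\rho\|\omega)-\E_p\,D(\rho_{\sF|z}\|\omega_{\sF|z})\ge\frac{D(p\|q)}{s(\ns)} .
\label{eq:loss}
\end{equation}

\emph{Conversion to entropies.} This step follows Ref.~\cite{HK}. Use Eq.~\eqref{eq:tap} with $k=\kappa$ and $x=\ns$, so that $x'=\ns-\Delta_*$. Up to a constant,
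\begin{equation}
-\ln\omega_{\sF|z}=\beta(x')\sum_{i=1}^n(\hat f_i-bz_i)^\dagger(\hat f_i-bz_i),\qquad b=A\sqrt\kappa\,\ns ,
\end{equation}
where the $\hat f_i$ are the modes of $\sF$. Since $\sqrt{1-\kappa}-b\sqrt\kappa=A$, the sum has average $A^2E+nb^2$. Also $-\tr\rho\ln\omega$ equals $\beta(\ns)E$ plus a constant. Hence
\begin{equation}
D(\rho\|\omega)-\E_p\,D(\rho_{\sF|z}\|\omega_{\sF|z})
=nC_*+\lambda(E-n\ns)-\big[S(\rho)-\E_pS(\rho_{\sF|z})\big].
\label{eq:entropies}
\end{equation}
Here $\lambda=\beta(\ns)-A^2\beta(x')$, which is positive by Eq.~\eqref{eq:tapineq}. The constant $nC_*$ is fixed by setting $\rho=\omega$.

Finally, enlarge $\sI$ to a system $\sI'$ that purifies $\sS$. Given $z$, the state of $\sF\sI'$ is pure. Thus
\begin{equation}
I(Z;\sI)\le I(Z;\sI')=S(\rho)-\E_pS(\rho_{\sF|z}),
\end{equation}
and these entropies are finite because $E$ is. Combining this with Eqs.~\eqref{eq:loss} and~\eqref{eq:entropies} proves the proposition. \hfill$\square$

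\end{document}
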